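# Sharp Exponential Bounds in the Dimension for the Contraction Phase of COMPASS

Claude

*Autonomous unpublished manuscript*

This article determines the exponential rate at which the effort of COMPASS, a locally convergent random-search algorithm for discrete optimization via simulation, grows with the number $d$ of decision variables. We consider one uniformly sampled solution per iteration in a bounded convex region, while the sample-best solution stays away from the boundary.

For every objective function and estimation scheme, each eightfold refinement of the search, down to a resolution polynomial in $d$, takes at least of order $(4/3)^{d/2}$ samples. This holds with high probability when $d$ is large and the logarithm of the region's diameter is subexponential in $d$. For smooth, strongly convex objectives, with enough replications to control sub-Gaussian noise, the bound is attained up to factors polynomial in $d$, the condition number and the log diameter. That many samples bring the search within a distance of the optimum that is polynomial in $d$ and the condition number.

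The upper bound rests on a geometric inequality: among convex bodies, the ball is, up to a polynomial factor, the one from which a random bisector removes the least volume. Moving the cuts closer to the sample-best solution makes the upper bound polynomial.

Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; I.6.6 [**Simulation and Modeling**]: Simulation Output Analysis

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Random search, discrete stochastic optimization, Voronoi cells, finite-time analysis

## 1. INTRODUCTION

Discrete optimization via simulation (DOvS) is the problem of minimizing, over integer decision variables, an expected value that can only be estimated by simulation. One of its standard algorithms is COMPASS [Hong and Nelson 2006]. COMPASS samples from a *most promising area*: the solutions that are at least as close to the current sample-best solution as to any other sampled solution. Hong and Nelson [2007] placed it in a framework that guarantees almost-sure convergence to local minimizers, and it is the local phase of Industrial Strength COMPASS [Xu et al. 2010].

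These guarantees concern the limit. The framework's central limit theorem, for example, describes the estimated optimal value after the search has settled. It does not say how many solutions must be sampled before that happens, and in practice this number grows quickly with the dimension. Hong et al. [2010] attributed the slowdown to the geometry of the most promising area and changed the sampling distribution. Xu et al. [2013] studied the volume removed by one iteration in special configurations and replaced the area by a hyperbox. Zhang et al. [2020] note that COMPASS has no complexity analysis, and we know of no published bound that identifies its rate in the dimension.

In this article we identify that rate. We treat a family of algorithms in which each cut is placed a fraction $\theta\le 1/2$ of the way from the sample-best solution to another sampled solution. COMPASS is the case $\theta=1/2$. The governing quantity is

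$$H=(1-\theta^2)^{-d/2}.$$

For COMPASS, $H=(4/3)^{d/2}$, which is about $4$, $18$, $1{,}300$ and $1.8$ million for $d=10$, $20$, $50$ and $100$. All results assume one exactly uniform sample per iteration and a sample-best solution that stays away from the boundary.

- **Arbitrary objectives.** Down to a resolution of order $d^{3/2}/\theta$, the expected number of iterations per distinct sample-best solution is at most $H$ times a polynomial in $d$ and the log diameter (Theorem 4.1). Conversely, for fixed $\theta$, large $d$ and a subexponential log diameter, each refinement by the factor $4/\theta$ takes at least $\lfloor H/72\rfloor$ iterations with high probability (Theorem 4.3).
- **Smooth, strongly convex objectives.** If the condition number and the log diameter are subexponential in $d$, then reaching an accuracy that is polynomially larger than the lattice scale takes $He^{o(d)}$ iterations (Theorem 5.3).
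- **A revision.** With $\theta$ of order $d^{-1/2}$ and a final neighborhood search, an approximate local minimizer of such an objective is found with polynomial effort (Theorem 6.1).

The main difficulty is the upper bound. After many cuts and changes of center, the most promising area is a complicated random polytope. Theorem 3.1 shows that no convex shape contracts much more slowly than a ball, so we do not need to describe the polytope.

Sampling from the Voronoi cell of the best point also underlies the neighbourhood algorithm of Sambridge [1999] and the method of Kim et al. [2020], who give regret bounds when it is mixed with global sampling. The number $(4/3)^{d/2}$ is familiar as the classical lower bound on kissing numbers [Wyner 1965] and as the heuristic list size in lattice sieving [Nguyen and Vidick 2008], where points are assumed to be uniformly distributed. Our proof uses the symmetrization inequality of Sidelnikov [1974] and an argument of Borell [1974]. Volume potentials are standard for cutting-plane methods [Bertsimas and Vempala 2004], and comparing a level set with a contracted copy of itself is the device of pure adaptive search [Patel et al. 1988]. Polynomial comparison-based methods for smooth convex problems are known (see, e.g., Richtárik and Mahran [2026]). Our revision locates the cause of the slowdown and is not meant to compete with them.

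The results have limits. We do not treat binding constraints, and our constants and polynomial factors are not optimized. We also do not obtain the sharp rate for the last stage of unmodified COMPASS, in which it resolves individual lattice points. For that stage we give only a crude bound.

Section 2 defines the algorithms, and Section 3 proves the geometric inequality. Section 4 treats arbitrary objectives and Section 5 treats smooth convex ones. Section 6 turns to local minimizers.

## 2. A FAMILY OF COMPASS ALGORITHMS

Consider the problem

$$\min_{x\in\Theta}\ g(x)=\mathrm E[G(x)],\qquad \Theta=\Phi\cap\mathbb Z^d,$$

where $d\ge2$ and $\Phi$ is a convex body of diameter $D$. The local neighborhood $\mathcal{LN}(x)$ consists of the solutions within Euclidean distance 1 of $x$. A *local minimizer* is a solution that is at least as good as all of them.

We write $B(x,t)$ for the closed ball of radius $t$ and $v(t)$ for its volume. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

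Fix $0<\theta\le1/2$. For a finite set $S$ and $x\in S$, let

$$K(x,S)=\{z\in\Phi:\ (z-x)'(y-x)\le\theta\|y-x\|^2\ \text{ for all }y\in S\}.$$

For $\theta=1/2$, the integer points of this set form the most promising area in Eq. (19) of Hong and Nelson [2007].

**Algorithm COMPASS($\theta$)**

*Step 0.* Given $x_0\in\Theta$, set $k=0$, $\mathcal S(0)=\{x_0\}$ and $\hat x_0=x_0$.

*Step 1.* Increase $k$ by one and let $K_k=K(\hat x_{k-1},\mathcal S(k-1))$. Sample $X_k$ uniformly from $K_k\cap\mathbb Z^d$ and let $\mathcal S(k)=\mathcal S(k-1)\cup\{X_k\}$.

*Step 2.* Take observations and select $\hat x_k\in\mathcal S(k)$ according to an estimation scheme. Return to Step 1.

Let $\mathcal F_k$ be the history through iteration $k$. Given $\mathcal F_{k-1}$, the solution $X_k$ is uniform as stated. Until Section 5 we place no restriction on Step 2, so both COMPASS and the revised COMPASS of Hong and Nelson [2007] are included.

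Since $\theta\le1/2$,

$$\|z-y\|\ge\|z-x\|\qquad\text{for all }z\in K(x,S),\ y\in S. \tag{1}$$

Call $\|X_k-\hat x_{k-1}\|$ the *step* of iteration $k$, and let $\tau(\rho)$ be the first iteration whose step is less than $\rho$. This is the time at which the search reaches resolution $\rho$. If $k\le\tau(\rho)$, then by Eq. (1) the points of $\mathcal S(k-1)$ are at least $\rho$ apart. If also $B(\hat x_{k-1},\rho)\subset\Phi$, it follows that

$$B(\hat x_{k-1},\theta\rho)\subset K_k. \tag{2}$$

We work at resolutions no finer than $\rho_*=8d^{3/2}/\theta$, where lattice points can be counted by volume.

LEMMA 2.1. *If a bounded convex set $A$ contains a closed ball of radius $d^{3/2}$, then $\frac12\operatorname{vol}A\le|A\cap\mathbb Z^d|\le2\operatorname{vol}A$.*

PROOF. Let $o$ be the center of the ball and $\lambda=1/(2d)$. Then $[-1/2,1/2]^d\subset\lambda(A-o)$. By convexity, the unit cubes centered at the points of $A\cap\mathbb Z^d$ lie in $o+(1+\lambda)(A-o)$. They also cover $o+(1-\lambda)(A-o)$, because rounding a point of that set gives a point of $A$. Finally, $(1+\lambda)^d\le2$ and $(1-\lambda)^d\ge1/2$. □

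## 3. THE VOLUME REMOVED BY ONE SAMPLE

Place the sample-best solution at the origin. A sample $y$ then removes $z$ from the most promising area exactly when

$$Q_z(y)=z'y-\theta\|y\|^2>0.$$

THEOREM 3.1. *Let $\mu$ be the uniform distribution on a convex body $K\subset\mathbb R^d$, and let $m$ satisfy $\mu(B(0,m))=2/3$. Put $w(z)=\mu\{y:Q_z(y)>0\}$. Then*

$$\mu\left\{z:\ \|z\|>m,\ \ w(z)\ge \frac{c}{d^{7/2}H}\right\}\ge\frac1{12}.$$

*If $K$ is a ball centered at the origin, then $w(z)\le1/H$ for all $z\in K$.*

The proof compares two estimates of an exponential moment. Symmetrization bounds the moment from below. Convexity bounds it from above by $w(z)$, provided that the exponent is suited to $z$.

PROOF. We use the Brunn–Minkowski inequality [Schneider 2014] in the form

$$\mu((1-\lambda)A+\lambda A')\ge\mu(A)^{1-\lambda}\mu(A')^\lambda\qquad\text{for }A,A'\subset K.$$

By scaling, assume that $m=1$. If $\|y\|\le1$ and $\|z\|>3$, then their midpoint has norm greater than 1. Hence $(1/3)^2\ge(2/3)\,\mu\{\|z\|>3\}$, and the annulus $A_0=\{z\in K:1<\|z\|\le3\}$ has measure at least $1/6$.

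*Choosing the exponent.* For $z\in A_0$, let $W_z(s)=\mu\{y:Q_z(y)\ge s\}$, so that $W_z(0)=w(z)$. Since $Q_z$ is concave, Brunn–Minkowski shows that $\log W_z$ is concave. It is finite near $0$ because $Q_z(z)>1/2$. Let $-\beta_z\le0$ be its right derivative at $0$. Then

$$W_z(s)\le w(z)e^{-\beta_zs}\qquad\text{for all real }s. \tag{3}$$

If $Q_z(y)\ge0$, then $Q_z((1-\lambda)y+\lambda z)\ge\lambda/2$. Thus $W_z(\lambda/2)\ge(1-\lambda)^dw(z)$. Comparing with Eq. (3) as $\lambda\downarrow0$ gives $\beta_z\le2d$.

Partition $A_0$ into classes by the conditions

$$a<\|z\|^2\le a+1/d,\qquad \beta\le\beta_z<\beta+1,$$

where $a\in\{1,1+1/d,\dots,9-1/d\}$ and $\beta\in\{0,1,\dots,2d\}$. There are at most $20d^2$ classes. Fix $t>0$, and let $A$ be the part of one class on which $w(z)\le t$. Suppose that $\mu(A)>0$, and let $\nu=\mu(\cdot\mid A)$.

*The upper estimate.* For $y,z\in A$ we have $-14\le Q_z(y)\le9$. By Eq. (3), $e^{\beta s}W_z(s)\le e^{14}t$ for all $s\ge-14$. Therefore

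$$\int_A e^{\beta Q_z(y)}\mu(dy)\le e^{-14\beta}W_z(-14)+\int_{-14}^9\beta e^{\beta s}W_z(s)\,ds\le Cdt. \tag{4}$$

*The lower estimate.* Expanding the exponential gives

$$\iint e^{\beta z'y}\,\nu(dy)\nu(dz)=\sum_{j\ge0}\frac{\beta^j}{j!}\left\|\int y^{\otimes j}\nu(dy)\right\|^2 .$$

Replace $\nu$ by its average over the orthogonal group. By the triangle inequality, none of the norms on the right increases. Two independent points from the averaged distribution have independent uniform directions and squared lengths greater than $a$. Their inner product is therefore at least $\theta a$ with probability at least $p=\Pr\{\omega_1\ge\theta\}$, where $\omega$ is uniform on the unit sphere. Since $\|y\|^2\le a+1/d$ on $A$,

$$\iint e^{\beta Q_z(y)}\,\nu(dy)\nu(dz)\ge e^{-\beta\theta(a+1/d)}\,p\,e^{\beta\theta a}\ge p/e. \tag{5}$$

*Conclusion.* Eqs. (4) and (5) give $\mu(A)\le Cdt/p$. Summing over the classes,

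$$\mu\{z\in A_0:w(z)\le t\}\le Cd^3t/p,$$

which is at most $1/12$ for $t=cp/d^3$. The density of $\omega_1$ is at least $c\sqrt d\,(1-u^2)^{(d-3)/2}$, so

$$p\ge c\sqrt d\int_\theta^1u(1-u^2)^{(d-3)/2}du\ge \frac{c}{\sqrt d\,H}.$$

This proves the first claim.

For the second, let $K=B(0,1)$, $z\ne0$ and $u=z/\|z\|$. If $y\in K$ and $Q_z(y)>0$, then $u'y\ge\theta\|y\|^2$. Hence

$$\|y-\theta u\|^2\le(1-2\theta^2)\|y\|^2+\theta^2\le1-\theta^2 .$$

All such $y$ lie in a ball of relative volume $1/H$. □

*Remark.* Let $\theta=1/2$, and let $\mu$ be uniform on $n$ unit vectors at mutual angles of at least $60^\circ$. Then $w=1/n$ on the support. A similar inequality for arbitrary distributions would thus bound kissing numbers by $H$ times a polynomial. Convexity is what allows us to avoid that problem.

## 4. CONTRACTION OF THE MOST PROMISING AREA

The results in this section hold for every objective function and every estimation scheme.

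### 4.1 An Upper Bound

THEOREM 4.1. *Let $\rho\ge\rho_*$. Let $\zeta\le\tau(\rho)$ be a stopping time such that $B(\hat x_{k-1},\rho)\subset\Phi$ for $1\le k\le\zeta$. Let $I$ be the number of distinct solutions among $\hat x_0,\dots,\hat x_{\zeta-1}$. Then*

$$\mathrm E[\zeta]\le C\,d^{9/2}H\,\log\!\left(\frac{2D}{\theta\rho}\right)\mathrm E[I].$$

PROOF. Let $v_k(x)=\operatorname{vol}K(x,\mathcal S(k))$, and let

$$\Gamma_k=1-v_k(\hat x_{k-1})/v_{k-1}(\hat x_{k-1})$$

be the fraction of $K_k$ that $X_k$ removes. Condition on $\mathcal F_{k-1}$, on the event $k\le\zeta$, and translate $\hat x_{k-1}$ to the origin.

Apply Theorem 3.1 to $K_k$. By Eq. (2), $m\ge\theta\rho/2$. For $z\in K_k$ with $\|z\|>m$, the convex set $A_z=\{y\in K_k:Q_z(y)>0\}$ contains $B(z/2,\theta\rho/8)$. Indeed, this ball lies in $K_k$ by Eq. (2) and convexity, and on it

$$Q_z(y)\ge\tfrac12\left(\|z\|^2-\|z-y\|^2\right)>0 .$$

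Lemma 2.1, applied to $A_z$ and to $K_k$, shows that $X_k\in A_z$ with probability at least $w(z)/4$. Integrating over $z$ gives

$$\mathrm E[\Gamma_k\mid\mathcal F_{k-1}]\ge\frac{c}{d^{7/2}H}\qquad\text{on }\{k\le\zeta\}. \tag{6}$$

Now let $\phi(u)=\log(1+u/v(\theta\rho))$. For $k\le\zeta$ and $x=\hat x_{k-1}$, Eq. (2) gives $v_{k-1}(x)\ge v(\theta\rho)$. Thus

$$\Gamma_k\le2\left[\phi(v_{k-1}(x))-\phi(v_k(x))\right].$$

For fixed $x$, the volume $v_k(x)$ is nonincreasing in $k$. The iterations on which $\hat x_{k-1}=x$, whether consecutive or not, therefore contribute at most $2\phi(v(D))\le2d\log(2D/(\theta\rho))$ to $\sum_{k\le\zeta}\Gamma_k$. Sum over the $I$ values of $x$, take expectations, and use Eq. (6). □

### 4.2 A Lower Bound

Let $\mathcal I_R$ be the event that $B(\hat x_k,R)\subset\Phi$ for all $k$. Put

$$N=\lfloor H/72\rfloor,\qquad b=(1-\theta^2/4)^{d/2}.$$

Fix a scale $s$. Call iteration $k$ *near* if its step is less than $2s/\theta$. Call it *open* if $K_k\cap B(\hat x_{k-1},s)$ contains at least $v(s)/4$ integer points.

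LEMMA 4.2. *Let $2\rho_*\le s\le R$. Except on an event of probability at most $|\Theta|e^{-1/(8b)}+8N2^{-d}$, the following hold on $\mathcal I_R$.*

*(i) Every iteration preceded by at most $N$ near iterations is open.*

*(ii) The first $N$ near iterations have steps of at least $s/2$.*

PROOF. We may assume that $B(x_0,R)\subset\Phi$, so that $|\Theta|\ge2$. We may also assume that $b\le1/4$, since otherwise the probability bound exceeds 1.

Let $h(t)=(\max\{1-\theta^2t^2,0\})^{d/2}$ and $\bar h=\min\{h,b\}$. Then $h(1)=1/H$ and $h(1/2)=b$. A sampled solution at distance $ts$ from $x$ removes at most a fraction $h(t)$ of $B(x,s)$, because the cap it removes is empty or lies in a ball of radius $s\sqrt{1-\theta^2t^2}$.

Call an iteration *counted* if it is open and is one of the first $N$ near iterations. On each iteration, reveal first whether it is near, and then reveal $X_k$. After the first stage we know whether the iteration is counted. If it is, $X_k$ is conditionally uniform on at least $v(s)/4$ points. By Lemma 2.1, for every point $o$ determined by $\mathcal F_{k-1}$, we then have conditionally

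$$\Pr\{\|X_k-o\|\le us\}\le8u^d,\qquad u\ge1/2. \tag{7}$$

For $u\le1$ we have $|h'(u)|\le(d/3)h(u)$, and so $h(u)\le e^{d(1-u)/3}/H$. Also, $\bar h(t)=\int_{1/2}^\infty\mathbf 1\{t\le u\}|h'(u)|\,du$. Together with $u^d\le e^{-d(1-u)}$, Eq. (7) bounds the conditional mean of $\bar h(\|X_k-o\|/s)$ by

$$\frac1H+8\int_{1/2}^1u^d|h'(u)|\,du\le\frac1H+\frac{8d}{3H}\int_0^\infty e^{-2dt/3}dt=\frac5H .$$

For $o\in\Theta$, let $\Sigma(o)$ be the sum of $\bar h(\|X_k-o\|/s)$ over the counted iterations. It has at most $N$ terms, each in $[0,b]$. Since $e^u\le1+(e-1)u$ on $[0,1]$, successive conditioning gives

$$\mathrm E\,e^{\Sigma(o)/b}\le\exp\!\left(\frac{5(e-1)N}{Hb}\right)\le e^{1/(8b)}.$$

Hence $\Sigma(o)<1/4$ for all $o\in\Theta$, except with probability $|\Theta|e^{-1/(8b)}$. By Eq. (7), no counted iteration has a step less than $s/2$, except with probability $8N2^{-d}$. We exclude these two events and prove (i) by induction.

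Suppose that iteration $k$ is preceded by at most $N$ near iterations, and let $x=\hat x_{k-1}$. By the induction hypothesis, all earlier near iterations are counted. By Eq. (1), the points of $\mathcal S(k-1)$ are therefore at least $s/2$ apart. The samples from near iterations remove at most a fraction $\Sigma(x)<1/4$ of $B(x,s)$.

The remaining samples, together with $x_0$, are at least $2s/\theta$ apart, again by Eq. (1). At most one of them is at distance less than $s/\theta$ from $x$. That one removes a fraction at most $b\le1/4$, and the others remove nothing.

Since $B(x,s)\subset\Phi$, the set $K_k\cap B(x,s)$ has volume at least $v(s)/2$. It contains $B(x,\theta s/2)$, so Lemma 2.1 shows that iteration $k$ is open. This proves (i). The first $N$ near iterations are then all counted, which gives (ii). □

THEOREM 4.3. *Let $\rho_*\le\rho\le R$, let $x^*\in\mathbb R^d$, and put*

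$$J=\left\lfloor\frac{\log(R/\rho)}{\log(4/\theta)}\right\rfloor .$$

*Except on an event of probability at most $J\left(|\Theta|e^{-1/(8b)}+3^{-d/2}\right)$, on $\mathcal I_R$ we have $\tau(\rho)>JN$, and none of $X_1,\dots,X_{JN}$ lies in $B(x^*,\rho)$.*

PROOF. Assume that $J\ge1$, and let $\rho_j=\rho(4/\theta)^j$. Apply Lemma 4.2 with $s=2\rho_j$ for $j=0,\dots,J-1$. By part (ii), the first $N$ steps shorter than $\rho_{j+1}$ all lie in $[\rho_j,\rho_{j+1})$. A step shorter than $\rho_j$ is thus preceded by $N$ steps in each of $J-j$ disjoint intervals, so $\tau(\rho_j)>(J-j)N$. The case $j=0$ is the first claim.

At scale $s=2\rho$, the first near iteration is $\tau(\rho_1)>(J-1)N$. By part (i), the first $JN$ iterations are all open at that scale. By Lemma 2.1, an open iteration samples a point of $B(x^*,\rho)$ with conditional probability at most $8\cdot2^{-d}$. The total exceptional probability is at most

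$$J|\Theta|e^{-1/(8b)}+16JN2^{-d},$$

and $16N2^{-d}\le H2^{-d}\le3^{-d/2}$. □

*Remark.* If the sample-best solution never changes and $R$ is comparable to $D$, the two theorems agree up to a factor polynomial in $d$ and $\log(1/\theta)$, whenever $N,J\ge1$ and the exceptional probability is small. The lower bound allows the sample-best solution to be chosen adversarially, so no estimation scheme can remove the factor $H$.

## 5. RATE OF CONVERGENCE ON SMOOTH CONVEX PROBLEMS

To use Theorem 4.1 we must bound the number of sample-best solutions. We must also show that the search does not reach a fine resolution prematurely. We make the following assumptions.

*Assumption 1.* The objective $g$ is the restriction to $\Theta$ of an $\alpha$-strongly convex function $f$ on $\mathbb R^d$ with an $L$-Lipschitz gradient.

Write $\kappa=L/\alpha$, and let $x^*$ and $f^*$ be the minimizer and minimum of $f$ over $\mathbb R^d$.

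*Assumption 2.* At each $x\in\Theta$, the observations $G_1(x),G_2(x),\dots$ are independent and identically distributed, and $\mathrm E\,e^{t(G_i(x)-g(x))}\le e^{t^2\sigma^2/2}$ for all $t$.

Observations at different solutions may be dependent, so common random numbers are allowed. Fix $0<\delta<1$ and $\rho\ge\rho_*$, and set

$$\eta=\frac{L\rho^2}{2},\qquad \epsilon=\frac{2^{22}L\rho^2d^4\kappa^3}{\theta^4\delta^2}. \tag{8}$$

Our target is $T_\epsilon=\min\{k:f(\hat x_k)-f^*\le\epsilon\}$. For $\rho=\rho_*$, reaching it places $\hat x_k$ within $O(d^{7/2}\kappa^2\theta^{-3}\delta^{-1})$ of $x^*$, whatever the size of $\Theta$.

*Assumption 3.* For some $R\ge\rho$, we have $B(x,R)\subset\Phi$ for every $x\in\mathbb R^d$ with $f(x)\le f(x_0)+\epsilon$.

*Condition 1.* Every sampled solution has at least $r$ observations, where $r\ge\max\{1,\,8\sigma^2\eta^{-2}\log(4|\Theta|/\delta)\}$. The solution $\hat x_k$ has the smallest sample mean in $\mathcal S(k)$.

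COMPASS satisfies Condition 1 with any allocation of at least $r$ observations per solution. Revised COMPASS satisfies it when each solution receives exactly $r$.

Let $\mathcal A$ be the event that, at every solution, every sample mean of $r$ or more observations is within $\eta/2$ of its expectation. Apply the maximal inequality for nonnegative supermartingales to

$$\exp\Big(t\sum_{i\le n}(G_i(x)-g(x))-nt^2\sigma^2/2\Big),\qquad t=\pm\frac{\eta}{2\sigma^2}.$$

This gives $\Pr(\mathcal A^c)\le2|\Theta|e^{-r\eta^2/(8\sigma^2)}\le\delta/2$. On $\mathcal A$, for every $k$,

$$f(\hat x_k)\le\min_{y\in\mathcal S(k)}f(y)+\eta. \tag{9}$$

Suppose that $f(x_0)-f^*>\epsilon$. Let $\zeta$ be the earliest of $\tau(\rho)$, $T_\epsilon$ and the first $k$ for which Eq. (9) fails. Put

$$\Delta_k=f(\hat x_k)-f^*,\qquad a=\frac{\theta}{4d\kappa}.$$

Call iteration $k$ *successful* if $f(X_k)\le f(\hat x_{k-1})-\eta-a\Delta_{k-1}$, and let $\pi_k$ be the probability of success given $\mathcal F_{k-1}$.

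LEMMA 5.1. *Under Assumptions 1 and 3, on the event $k\le\zeta$,*

$$\Pr\{f(X_k)\le f(\hat x_{k-1})+\eta\mid\mathcal F_{k-1}\}\le8\pi_k, \tag{10}$$

$$\Pr\{\|X_k-\hat x_{k-1}\|<\rho\mid\mathcal F_{k-1}\}\le\frac{64d\rho}{\theta}\sqrt{\frac{\kappa L}{2\Delta_{k-1}}}\ \pi_k. \tag{11}$$

PROOF. Let $x=\hat x_{k-1}$ and $\gamma=\|\nabla f(x)\|$. Consider the gradient step $x^+=x-(\theta/L)\nabla f(x)$, of length $\ell=\theta\gamma/L$. By smoothness,

$$f(x^+)\le f(x)-\tfrac34\ell\gamma,$$

so $x^+\in\Phi$ by Eq. (9) and Assumption 3.

We claim that $x^+\in K_k$. Any $y\in\mathcal S(k-1)$ other than $x$ satisfies $\|y-x\|\ge\rho$ and $f(y)\ge f(x)-\eta$. Hence

$$-\nabla f(x)'(y-x)\le\eta+\tfrac L2\|y-x\|^2\le L\|y-x\|^2 .$$

Multiplying by $\theta/L$ proves the claim.

Strong convexity gives $\gamma^2\ge2\alpha\Delta_{k-1}$. Since $\Delta_{k-1}>\epsilon$, Eq. (8) yields

$$\ell\ge\theta\sqrt{2\Delta_{k-1}/(\kappa L)}\ge64d\rho. \tag{12}$$

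Let $\xi=\ell\gamma/(32d)$. Then $\xi\ge2\rho\gamma\ge\rho\gamma+\eta$, and $4\xi\ge a\Delta_{k-1}$. Define the convex sets

$$U=\{y\in K_k:f(y)\le f(x)+\xi\},\qquad V=\{y\in K_k:f(y)\le f(x)-5\xi\},$$

and let $A=K_k\cap B(x,\rho)$. By smoothness, $A\subset U$. Every sample in $V$ is successful. By convexity of $f$ and $K_k$,

$$(1-\lambda)U+\lambda x^+\subset V\qquad\text{for }\frac1{4d}\le\lambda\le\frac1{2d}. \tag{13}$$

By Eqs. (2) and (13), each of $A$, $U$ and $V$ contains a ball of radius $\theta\rho/2$, so Lemma 2.1 applies to all three.

Eq. (13) gives $\operatorname{vol}U\le2\operatorname{vol}V$. Thus $U$ has at most eight times as many integer points as $V$, which proves Eq. (10).

Next let $\lambda$ run through the interval in Eq. (13) in increments of $2\rho/\ell$. The sets $(1-\lambda)A+\lambda x^+$ are disjoint subsets of $V$. There are at least $\ell/(8d\rho)$ of them, and each has volume at least $\frac12\operatorname{vol}A$. Thus $A$ has at most $64d\rho/\ell$ times as many integer points as $V$. Eq. (11) now follows from Eq. (12). □

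THEOREM 5.2. *Suppose that Assumptions 1–3 and Condition 1 hold, with $\epsilon$ given by Eq. (8). Then, with probability at least $1-\delta$,*

$$T_\epsilon\le T:=\left\lceil\frac{C\kappa\,d^{11/2}}{\theta\delta}\,H\log^2D\right\rceil .$$

PROOF. We may assume that $\Delta_0>\epsilon$. Let $\Delta^*_k=\min_{y\in\mathcal S(k)}f(y)-f^*$, which is nonincreasing in $k$. For $k\le\zeta$, Eq. (9) gives

$$\epsilon/2\le\Delta_{k-1}-\eta\le\Delta^*_{k-1}\le\Delta_{k-1}.$$

A successful iteration $k\le\zeta$ therefore has $\Delta_k^*\le(1-a)\Delta^*_{k-1}$. Consequently, the number $M$ of successful iterations up to $\zeta$ satisfies

$$M\le1+a^{-1}\log(2\Delta_0/\epsilon)\le1+2a^{-1}\log D,$$

where we used $\Delta_0\le LD^2/2$ and $\epsilon\ge L$. Summing a geometric series, we also obtain

$$\sum_{k\le\zeta,\ k\text{ successful}}\Delta_{k-1}^{-1/2}\le\frac2a\sqrt{\frac2\epsilon}.$$

Sum Eq. (11) over $k\le\zeta$ and take expectations. This gives

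$$\Pr\{\zeta=\tau(\rho)\}\le\frac{512\,d^2\kappa^{3/2}\rho}{\theta^2}\sqrt{\frac L\epsilon}=\frac\delta4 .$$

Now suppose that $\hat x_j\neq x_0$ for some $j<\zeta$. Then $\hat x_j=X_k$ for some $k\le j$, and Eq. (9) at time $j$ gives $f(X_k)\le f(\hat x_{k-1})+\eta$. By Eq. (10), the number $I$ of distinct sample-best solutions satisfies

$$\mathrm E[I]\le1+8\,\mathrm E[M]\le C\,\frac{d\kappa}{\theta}\log D .$$

Theorem 4.1 applies by Assumption 3. With Markov's inequality it gives $\Pr\{\zeta>T\}\le\delta/4$, if the constant in $T$ is large enough.

On $\mathcal A$, Eq. (9) never fails, so $\zeta$ equals either $\tau(\rho)$ or $T_\epsilon$. Therefore

$$\Pr(\mathcal A\cap\{T_\epsilon>T\})\le\delta/2. \tag{14}$$

Adding $\Pr(\mathcal A^c)$ completes the proof. □

We can now identify the exponential rate.

THEOREM 5.3. *Fix $0<\theta\le1/2$. Consider a sequence of problems with $d\to\infty$ that satisfy Assumptions 1–3 and Condition 1 with $\delta=1/d$. Suppose that*

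$$\log\kappa=o(d),\qquad\log\log D=o(d),\qquad f(x_0)-f^*>\epsilon,\qquad R\ge\frac4\theta\sqrt{\frac{2\epsilon}\alpha}.$$

*Then*

$$\frac1d\log T_\epsilon\ \longrightarrow\ \frac12\log\frac1{1-\theta^2}\qquad\text{in probability.}$$

*In particular, COMPASS takes $(4/3)^{d/2+o(d)}$ iterations.*

PROOF. The upper bound follows from Theorem 5.2. For the lower bound, note that every solution with $f(x)-f^*\le\epsilon$ lies in $B(x^*,\rho')$, where $\rho'=\sqrt{2\epsilon/\alpha}\ge\rho_*$. By Eq. (9) and Assumption 3, $\mathcal I_R$ holds on $\mathcal A$.

Apply Theorem 4.3 with $\rho'$ in place of $\rho$. Here $1\le J\le\log D$ and $\log|\Theta|\le d\log(2D+1)=e^{o(d)}$, whereas $1/b$ grows exponentially. The exceptional probability thus tends to zero. Hence $T_\epsilon>\lfloor H/72\rfloor$ with probability tending to 1. □

*Remark.* For large $d$, the assumptions on the problem hold for $f(x)=\|x\|^2$ on $\Phi=[-d^6,d^6]^d$, with $\rho=\rho_*$ and a starting solution of norm about $d^6/2$. The exponential cost therefore arises even without noise on a perfectly conditioned quadratic.

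## 6. REACHING A LOCAL MINIMIZER

### 6.1 A Further Revision of COMPASS

Theorem 5.3 attributes the exponential cost to the position of the cuts. For $\theta=\min\{1/2,d^{-1/2}\}$ we have $H\le2$, and the cost disappears. The following algorithm uses this value and finishes with a neighborhood search. It takes a tolerance $0<\epsilon_0\le L$ and gives each simulated solution exactly

$$r=\max\left\{1,\left\lceil32\sigma^2\epsilon_0^{-2}\log(4|\Theta|/\delta)\right\rceil\right\}$$

observations.

**Algorithm Close-Cut COMPASS**

*Step 1.* Run COMPASS($\theta$) with $\theta=\min\{1/2,d^{-1/2}\}$ for the $T$ iterations of Theorem 5.2, always selecting a solution with the smallest sample mean. Let $x=\hat x_T$.

*Step 2.* Simulate all solutions in $\mathcal{LN}(x)$ not yet simulated. If one of the solutions in $\mathcal{LN}(x)$ has a sample mean at least $\epsilon_0/2$ below that of $x$, move to it and repeat this step. Otherwise return $x$.

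THEOREM 6.1. *Suppose that Assumptions 1–3 hold with $\rho=\rho_*$. With probability at least $1-\delta$, Close-Cut COMPASS returns a solution $x$ with $g(x)\le g(y)+\epsilon_0$ for all $y\in\mathcal{LN}(x)$, after simulating*

$$O\!\left(\frac{d^6\kappa}{\delta}\log^2D+\frac{d^{11}\kappa^3}{\delta^2}\cdot\frac L{\epsilon_0}\right)$$

*solutions.*

PROOF. With probability at least $1-\delta/2$, all sample means of $r$ or more observations are accurate to within $\epsilon_0/4$. Since $\epsilon_0/4\le\eta/2$, this event is contained in $\mathcal A$. By Eq. (14), with probability at least $1-\delta$ it occurs and $T_\epsilon\le T$.

In that case Step 2 starts from a sample mean of at most $f^*+\epsilon+\epsilon_0/4$, and no sample mean is below $f^*-\epsilon_0/4$. It therefore makes at most $2\epsilon/\epsilon_0+1$ moves. When it stops, every neighbor $y$ satisfies $g(y)>g(x)-\epsilon_0$. Finally, $T=O(d^6\kappa\delta^{-1}\log^2D)$, and Eq. (8) gives $\epsilon=O(Ld^{10}\kappa^3\delta^{-2})$. □

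If $\epsilon_0$ is smaller than every nonzero difference between the values of neighboring solutions, the returned solution is an exact local minimizer.

### 6.2 The Last Stage of COMPASS

Below resolution $\rho_*$, Lemma 2.1 no longer applies, and we do not know the exponential rate of unmodified COMPASS. The following bound shows that this stage still depends only logarithmically on the diameter.

PROPOSITION 6.2. *Let $\theta=1/2$, and suppose that $g$ is evaluated exactly and the best sampled solution is selected. If at most $n$ solutions satisfy $g(x)\le g(\hat x_k)$, then the expected number of further iterations until the sample-best solution is a local minimizer is at most $2n5^d(1+\log_2D)$.*

PROOF. Consider the samples drawn while a given $x$ is the sample-best solution. By Eq. (1), those at distance in $[t,2t)$ from $x$ are at least $t$ apart. Comparing volumes, there are at most $5^d$ of them. So $x$ accounts for at most $5^d(1+\log_2D)$ samples other than itself, and there are at most $n$ choices of $x$.

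If $x$ is not a local minimizer, it has a better neighbor $x+u$, which has not been sampled. This neighbor is in the most promising area, because $2u'y\le\|y\|^2$ for every integer vector $y\ne u$. A solution other than $x$ is therefore sampled with probability at least $1/2$. □

At time $T_\epsilon$, with $\rho=\rho_*$, we may take $n=(2\sqrt{2\epsilon/\alpha}+1)^d$, which does not depend on $D$. Suppose that Assumptions 1 and 3 hold, evaluations are exact, and $d$, $\kappa$ and $\delta$ are fixed. Theorem 5.2, Proposition 6.2 and Markov's inequality then show that COMPASS reaches an exact local minimizer within $O(\log^2D)$ iterations with probability at least $1-2\delta$.
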